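# A Short Proof of Asymptotic Normality for Imputation-Powered Inference

Claude

*Autonomous unpublished manuscript*

**Abstract**

Confidence intervals based on imputed covariates need a limit theorem that accounts for the imputation. Duan and Pelger (2026) give one for a cross-fitted, weighted and debiased moment estimator. We provide a short, self-contained proof. First, a finite grid and a variance calculation control the error of the sample moment. Second, one inequality turns this bound into consistency, the convergence rate and a linear expansion. Third, the classical central limit theorem is applied at the true parameter. No Donsker theorem, chaining or separate consistency proof is needed. The argument covers nonsmooth moments, both the compact and the monotone case, and a vanishing share of complete observations. It also supplies a missing step in the original use of the stability condition, and shows how the finite variance assumption has to be read for rare observation patterns.

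**Keywords:** Missing Data, Imputation, Method of Moments, Cross-Fitting, Asymptotic Normality

## 1 Introduction

Many datasets contain few complete records and many incomplete ones. Imputation makes the incomplete records usable, and the complete ones reveal the bias it creates. Duan and Pelger (2026), henceforth DP, build a general moment estimator on this principle. Their main result, Theorem 2 of that paper, states that the estimator is asymptotically normal at rate $\sqrt{N_0}$, where $N_0$ counts the complete records.

The original proof has two layers. It obtains consistency from a pointwise law of large numbers, a uniform law of large numbers and a separate argument for each of two cases. It then linearizes the estimating equation with Lemma 19.24 of van der Vaart (2000). That lemma requires a Donsker class, and the usual verification for Lipschitz moments rests on the bracketing central limit theorem, which is proved by chaining. Moreover, the class here changes with the training sample, so a triangular-array version is needed.

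In this paper, we replace both layers by one elementary estimate, comparable in length to the grid argument that DP use for consistency alone. Our proof has three steps. First, we bound the error of the sample moment *relative to the distance from the true parameter*. This takes so few grid points that their errors can simply be added. Second, we compare the bound with the linear growth of the population moment, which locates and linearizes the estimator at once. Finally, we find the limit of the sample moment at the true parameter. The only limit theorems we quote are the i.i.d. central limit theorem, Slutsky's lemma and Lévy's continuity theorem.

The last step settles two further points. DP assume stability of the imputation on the incomplete records, but also use it on the complete ones. We prove the required implication. In addition, for patterns that are much rarer than the complete pattern, "finite variance" must exclude variances that explode with the sample size. We show that the statement is false otherwise.

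Section 2 explains the idea in one dimension. Section 3 defines the estimator, Section 4 states the results, and Section 5 concludes. All proofs are given in full in the Appendix.

### 1.1 Related Literature

We draw on two lines of research. The first is the classical theory of estimating equations. The closest antecedent of our argument is Lemma 3 of Huber (1967), which bounds a relative error using geometrically shrinking cells and Chebyshev's inequality. Both the relative error and the geometric grid are his ideas. He treats a fixed, possibly discontinuous score, bounds the random oscillation in each cell, and establishes consistency separately. In our setting, a single random Lipschitz constant handles all cells, learned scores cause no extra work, and consistency comes out of the same inequality as the rate.

Our treatment of the monotone case uses the radial argument familiar from Hjort and Pollard (1993), which also appears in DP. Hjort and Pollard obtain consistency and normality together for convex criteria, but the present theorem also covers equations that are neither gradients nor monotone. Absorbing the remainder to obtain the rate is standard; see Theorem 5.21 of van der Vaart (2000). García Meixide (2026) gives a short machine-checked version of that step, with consistency and stochastic equicontinuity as hypotheses.

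The second line is prediction-powered inference (Angelopoulos, Bates, Fannjiang, Jordan, and Zrnic, 2023) and its cross-fitted variants. As is usual there, we condition on the training folds (Chernozhukov et al., 2018). Zrnic and Candès (2023) prove a central limit theorem for missing outcomes, assuming consistency. Zhao and Candès (2025) treat multiple missing patterns with a one-step estimator. Both impose stability through a vanishing conditional variance, which is stronger than DP's condition. Lee and Kim (2026) give an entropy-free proof for the cross-fitted mean, where no linearization is needed. These results do not imply DP's theorem, and we know of no earlier proof of it besides theirs.

## 2 Illustrative Example

This section is motivation only, and the proofs do not rely on it.

### 2.1 Simple Setup

Let $\Theta=[-1,1]$ and $\theta_0=0$. Let $G_N(\theta)$ be the average of $N_0$ i.i.d. scores that are 1-Lipschitz in $\theta$, such as clipped residuals. Suppose that its mean $G$ satisfies $G(0)=0$ and $|G(\theta)|\ge c|\theta|$. The remainder
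$$R_N(\theta)=G_N(\theta)-G(\theta)-G_N(0)$$
is 2-Lipschitz, and $\mathbb E|R_N(\theta)|\le|\theta|/\sqrt{N_0}$ at each fixed $\theta$. The task is to control it at the random root of $G_N$.

### 2.2 Standard Approaches and Limitations

The score need not be differentiable, so we cannot expand it. An evenly spaced grid of mesh $h$, with the errors added up, bounds $\sup|R_N|$ by a term of order $h+1/(h\sqrt{N_0})$. This is at best $N_0^{-1/4}$, which gives consistency but no linear expansion. The usual proof therefore turns to empirical process theory.

### 2.3 Our Solution

Since $G(\theta)$ has size $|\theta|$, it suffices to make $R_N(\theta)$ small compared with $|\theta|+N_0^{-1/2}$. The grid may therefore become coarser in proportion to the distance from zero. For any fixed relative precision, it has $O(\log N_0)$ points. Each has expected relative error at most $N_0^{-1/2}$, so even the sum of these errors tends to zero.

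## 3 Model and Estimation

Let $Z_i=(X_i,Y_i)$, $i=1,\dots,N$, be i.i.d. with law $P$. We write $Ph=\int h\,dP$, holding $h$ fixed when it is learned from data. The moment function $g_\theta$ takes values in $\mathbb R^d$, and $\theta_0$ is the only zero of $G(\theta)=Pg_\theta$ in $\Theta\subseteq\mathbb R^d$.

The units are partitioned by observation pattern into sets $S_0,\dots,S_m$ of sizes $N_0,\dots,N_m$, where $S_0$ holds the complete records. They are also split into $K$ folds, and the part $S_{j,k}$ of $S_j$ in fold $k$ has $N_j/K$ units. The imputation function $f^j_{-k}$ for pattern $j$ is determined by $\mathcal F_k$, the information in the other folds together with any independent randomization. Put
$$g^{jk}_\theta(x,y)=g_\theta(f^j_{-k}(x),y),\qquad p_j=N_j/N .$$
The numbers $d,m,K$ and the weights $\lambda\in\mathbb R^m$ are fixed. The sample moment in equation (5) of DP is
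$$
G_N(\theta)=\frac1{N_0}\sum_{i\in S_0}g_\theta(Z_i)+\sum_{j=1}^m\sum_{k=1}^K\lambda_j\Bigg(\frac1N\sum_{i\in S_{j,k}}g^{jk}_\theta(Z_i)-\frac{p_j}{N_0}\sum_{i\in S_{0,k}}g^{jk}_\theta(Z_i)\Bigg).\tag{1}
$$
We let $\hat\theta\in\Theta$ be any estimator with $\mathbb P(G_N(\hat\theta)=0)\to1$. DP also require the root to be unique, which we do not need.

## 4 Theoretical Results

### 4.1 Inferential Theory

The following are the hypotheses of DP in our notation.

**Assumption 1** (Exogenous missingness). *The patterns and folds are assigned independently of $Z_1,\dots,Z_N$.*

Like DP, we accordingly treat the sets $S_{j,k}$ as nonrandom.

**Assumption 2** (Moment regularity).

1. *For each $\theta$, the function $g_\theta$ and every realization of $g^{jk}_\theta$ have finite variance under $P$.*
2. *These functions are continuous in $\theta$. The map $G$ has a positive definite derivative $J$ at $\theta_0$.*
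3. *On a neighborhood of $\theta_0$, the maps $\theta\mapsto g_\theta(z)$ and $\theta\mapsto g^{jk}_\theta(z)$ have Lipschitz constants $L_0(z)$ and $L_j(z)$, where $PL_j^2<\infty$ for $j=0,\dots,m$.*

For a set of units $S$, define the centered sum
$$\nu_S(h)=\sum_{i\in S}\big(h(Z_i)-Ph\big).$$
The next assumption is condition (6) of DP.

**Assumption 3** (Stability). *For each $j\ge1$ with $N_j\to\infty$, there is a fixed function $\bar f^j$ such that $\bar g^j(x,y)=g_{\theta_0}(\bar f^j(x),y)$ has finite variance and, for every $k$,*
$$\nu_{S_{j,k}}\big(g^{jk}_{\theta_0}-\bar g^j\big)=o_p\big(\sqrt{N_j}\big).\tag{2}$$

We make explicit two conventions on which the original proof also relies.

First, differentiability at $\theta_0$ includes, as usual, that $\theta_0$ is interior to $\Theta$. We use this only in the monotone case, where convexity of $\Theta$ would do equally well.

Second, the variances in Assumption 2.1 may not explode with $N$. DP use this reading for every pattern when they apply the law of large numbers to learned functions. We need it only for *rare* patterns, meaning those for which $\limsup N_0/N_j=\infty$:
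$$V_{jk}:=P\big\|g^{jk}_{\theta_0}-Pg^{jk}_{\theta_0}\big\|^2=O_p(1)\quad\text{if pattern } j \text{ is rare.}\tag{3}$$
This is vacuous when every incomplete pattern has a positive limiting share. Section 4.3 shows that it cannot be dropped.

**Theorem 1** (Asymptotic normality; Theorem 2 of DP). *Let Assumptions 1–3 hold, with the conventions above. Let $N_0\to\infty$ and $p_j\to r_j$ for $j=0,\dots,m$. Suppose that one of the following holds:*

*(a) $\Theta$ is compact, and the Lipschitz bounds hold on all of $\Theta$;*

*(b) $(G_N(\theta)-G_N(\theta'))^\top(\theta-\theta')\ge0$ for all $\theta,\theta'\in\Theta$.*

*Then*
$$\sqrt{N_0}\,(\hat\theta-\theta_0)\xrightarrow{d}\mathcal N\big(0,\;J^{-1}\Omega J^{-\top}\big),$$
*where, with terms having $r_j=0$ omitted,*
$$\Omega=\operatorname{Cov}\Big(g_{\theta_0}-\sum_{j=1}^m\lambda_jr_j\bar g^j\Big)+\sum_{j=1}^m\lambda_j^2r_0r_j\operatorname{Cov}(\bar g^j).$$

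For symmetric $J$, the covariance is $J^{-1}\Omega J^{-1}$, as DP write it. Any of the shares, including $r_0$, may be zero.

### 4.2 The Three Steps

The first step contains all the uniformity in $\theta$ that the proof needs.

**Proposition 1** (Relative error). *Let Assumptions 1 and 2 hold and $N_0\to\infty$. Let $T\subseteq\Theta$ be a bounded set that contains $\theta_0$ and on which the Lipschitz bounds hold. There are random variables $\eta_N\ge0$ with $\mathbb E\eta_N\to0$ such that, for all $\theta\in T$,*
$$\|G_N(\theta)-G(\theta)-G_N(\theta_0)\|\le\eta_N\big(\|\theta-\theta_0\|+N_0^{-1/2}\big).\tag{4}$$

The set $T$ does not shrink, so we can apply (4) without first knowing that $\hat\theta$ is consistent. Write $\xi_N=\sqrt{N_0}\,G_N(\theta_0)$.

**Proposition 2** (Linearization). *Let Assumptions 1 and 2 hold, together with (a) or (b), and let $N_0\to\infty$. If $\xi_N=O_p(1)$, then*
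$$\sqrt{N_0}\,(\hat\theta-\theta_0)=-J^{-1}\xi_N+o_p(1).$$

What remains concerns a single parameter value.

**Proposition 3** (Limit of the sample moment). *Under the hypotheses of Theorem 1, $\xi_N\xrightarrow{d}\mathcal N(0,\Omega)$.*

Theorem 1 follows from Propositions 2 and 3 by Slutsky's lemma. The same steps give the consistency theorem of DP, with a rate.

**Corollary 1** (Consistency without stability). *Let Assumptions 1 and 2 hold, together with (a) or (b), and let $N_0\to\infty$. If $V_{jk}=O_p(1)$ for all $j,k$, then $\hat\theta-\theta_0=O_p(N_0^{-1/2})$.*

### 4.3 Stability and Rare Patterns

The sample moment (1) evaluates each imputation function on both $S_{j,k}$ and $S_{0,k}$, whereas (2) concerns only $S_{j,k}$. Convergence in probability does not force a variance to vanish, so Chebyshev's inequality does not carry (2) from one set to the other. Lemma A.1 does so whenever $N_0=O(N_j)$. Under the conditional variance form of stability used in the related literature, this lemma can be skipped.

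For rare patterns the transfer can fail, and so can the theorem if (3) is dropped.

**Example 1.** Let $X$ be uniform on $[-1,1]^2$, $\Theta=\mathbb R$ and $g_\theta(x,y)=\theta-x_1$. There is one incomplete pattern, which hides $x_1$. Take $\lambda_1=1$, $N_1\to\infty$ and $N_1=o(\sqrt N)$. Impute $x_1$ by $N^2s_N(x_2)$, where
$$s_N(x_2)=\operatorname{sign}(x_2)\,\mathbf 1\{|x_2|\le N^{-1/2}\}.$$
Each variance is finite, $J=L_0=L_1=1$, and $G_N$ is increasing with a unique root. With probability tending to one, $s_N$ vanishes on all of $S_1$. Hence (2) holds with imputation by zero as $\bar f^1$. On that event,
$$\hat\theta=\frac1{N_0}\sum_{i\in S_0}X_{i1}-\frac{N_1N}{N_0}\sum_{i\in S_0}s_N(X_{i2}).$$
The last sum is a simple random walk with a $\mathrm{Binomial}(N_0,N^{-1/2})$ number of steps, and its coefficient is at least one. Thus $|\hat\theta|\to\infty$ in probability.

## 5 Conclusion

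Asymptotic normality of the weighted debiased estimator does not require empirical process theory. The remainder of the sample moment is Lipschitz, and at each fixed parameter its relative size is of order $N_0^{-1/2}$. A grid of polylogarithmic size turns these two facts into a uniform bound, from which consistency, the rate and the linear expansion follow together. Stability of the imputation is needed only at the true parameter.

## References

Angelopoulos, A. N., S. Bates, C. Fannjiang, M. I. Jordan, and T. Zrnic (2023): "Prediction-powered inference," arXiv:2301.09633.

Chernozhukov, V., D. Chetverikov, M. Demirer, E. Duflo, C. Hansen, W. Newey, and J. Robins (2018): "Double/debiased machine learning for treatment and structural parameters," *The Econometrics Journal*, 21(1), C1–C68.

Duan, J., and M. Pelger (2026): "Imputation-powered inference for missing covariates," working paper, draft of March 2026.

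García Meixide, C. (2026): "Stochastic order symbols form a ring that Lean verifies," arXiv:2612.00203.

Heathcote, C. R., and J. W. Pitman (1972): "An inequality for characteristic functions," *Bulletin of the Australian Mathematical Society*, 6, 1–9.

Hjort, N. L., and D. Pollard (1993): "Asymptotics for minimisers of convex processes," research report, arXiv:1107.3806.

Huber, P. J. (1967): "The behavior of maximum likelihood estimates under nonstandard conditions," in *Proceedings of the Fifth Berkeley Symposium on Mathematical Statistics and Probability*, vol. 1, pp. 221–233.

Lee, S. Y., and J. K. Kim (2026): "Statistical optimality of prediction-powered inference," arXiv:2606.08730.

van der Vaart, A. W. (2000): *Asymptotic Statistics*. Cambridge University Press.

Zhao, S., and E. Candès (2025): "Imputation-powered inference," arXiv:2509.13778.

Zrnic, T., and E. J. Candès (2023): "Cross-prediction-powered inference," arXiv:2309.16598.

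## Appendix

Throughout, $C$ denotes constants that do not depend on $N$ or $\theta$. Since $|S_{j,k}|/N=p_j|S_{0,k}|/N_0$, the means $Pg^{jk}_\theta$ cancel in (1). Therefore $H_N=G_N-G$ satisfies
$$
H_N(\theta)=\frac{\nu_{S_0}(g_\theta)}{N_0}+\sum_{j,k}\lambda_j\Big(\frac{\nu_{S_{j,k}}(g^{jk}_\theta)}{N}-\frac{p_j\,\nu_{S_{0,k}}(g^{jk}_\theta)}{N_0}\Big).\tag{A.1}
$$
Given $\mathcal F_k$, the function $g^{jk}_\theta$ is fixed and the observations in fold $k$ are i.i.d. with law $P$.

### A.1 Proof of Proposition 1

We must bound $R_N(\theta)=H_N(\theta)-H_N(\theta_0)$. Each of the $1+2mK$ terms of (A.1) has the form $w\,\nu_S(h_\theta)$, where
$$|w|\,|S|\le C,\qquad |w|\sqrt{|S|}\le C/\sqrt{N_0},$$
and $h_\theta(z)$ has a Lipschitz constant $L(z)$ with $PL^2<\infty$. Such a term is Lipschitz on $T$ with constant $|w|\sum_{i\in S}(L(Z_i)+PL)$, whose mean is bounded. Conditioning on its training sample also gives
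$$\mathbb E\|\nu_S(h_\theta-h_{\theta_0})\|^2\le|S|\,PL^2\,\|\theta-\theta_0\|^2.$$
By the triangle inequality, $R_N$ has a Lipschitz constant $A_N$ on $T$, and
$$\mathbb EA_N\le C,\qquad \mathbb E\|R_N(\theta)\|\le C\|\theta-\theta_0\|/\sqrt{N_0}\quad(\theta\in T).\tag{A.2}$$

Let $\varepsilon=1/\log N_0$ and $\rho_s=2^s/\sqrt{N_0}$ for $s=0,1,\dots$, stopping as soon as the closed ball $B(\theta_0,\rho_s)$ contains $T$. There are $O(\log N_0)$ radii. For each, choose a maximal set $T_s\subseteq T\cap B(\theta_0,\rho_s)$ of points more than $\varepsilon\rho_s$ apart. Comparing volumes gives $|T_s|\le(1+2/\varepsilon)^d$. Define
$$\eta_N=2\varepsilon A_N+2\sum_s\sum_{\tau\in T_s}\frac{\|R_N(\tau)\|}{\rho_s}.$$
By (A.2),
$$\mathbb E\eta_N\le\frac C{\log N_0}+\frac{C(\log N_0)^{d+1}}{\sqrt{N_0}}\to0 .$$

Given $\theta\in T$, take the least $s$ with $\|\theta-\theta_0\|\le\rho_s$. Then $\rho_s/2\le\|\theta-\theta_0\|+N_0^{-1/2}$. By maximality, some $\tau\in T_s$ lies within $\varepsilon\rho_s$ of $\theta$. Hence
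$$\|R_N(\theta)\|\le\|R_N(\tau)\|+A_N\varepsilon\rho_s\le\eta_N\rho_s/2,$$
which proves (4). ∎

### A.2 Proof of Proposition 2

Work on the event $G_N(\hat\theta)=0$. In each case we choose a fixed set $T$ as in Proposition 1, a constant $c>0$ and a random point $\tilde\theta\in T$ with
$$c\|\tilde\theta-\theta_0\|\le\|H_N(\tilde\theta)\|.\tag{A.3}$$

*Case (a).* Take $T=\Theta$ and $\tilde\theta=\hat\theta$. The ratio $\|G(\theta)\|/\|\theta-\theta_0\|$ is bounded away from zero near $\theta_0$ because $J$ is invertible. It is bounded away from zero elsewhere because $G$ is continuous, $\Theta$ is compact and $\theta_0$ is the only zero. Since $G(\hat\theta)=-H_N(\hat\theta)$, (A.3) follows.

*Case (b).* Take $T=\Theta\cap B(\theta_0,\delta)$. For small $\delta$, this set is convex, the Lipschitz bounds hold on it, and $(\theta-\theta_0)^\top G(\theta)\ge c\|\theta-\theta_0\|^2$ on it because $J$ is positive definite. Let $\tilde\theta=\hat\theta$ if $\hat\theta\in T$. Otherwise, let $\tilde\theta\in T$ be the point at distance $\delta$ from $\theta_0$ on the segment to $\hat\theta$. Either $G_N(\tilde\theta)=0$, or $\hat\theta-\tilde\theta$ is a positive multiple of $\tilde\theta-\theta_0$. Monotonicity therefore gives $(\tilde\theta-\theta_0)^\top G_N(\tilde\theta)\le0$, so
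$$c\|\tilde\theta-\theta_0\|^2\le(\tilde\theta-\theta_0)^\top G(\tilde\theta)\le-(\tilde\theta-\theta_0)^\top H_N(\tilde\theta).$$
This implies (A.3).

Now put $u=\sqrt{N_0}\,\|\tilde\theta-\theta_0\|$. Combining (A.3) with (4) yields
$$cu\le\|\xi_N\|+\eta_N(u+1).$$
With probability tending to one, $\eta_N\le c/2$, and then $u\le1+2\|\xi_N\|/c$. Thus $u=O_p(1)$. Since $\tilde\theta\ne\hat\theta$ would force $u=\delta\sqrt{N_0}$, we have $\tilde\theta=\hat\theta$ with probability tending to one. Applying (4) at $\hat\theta$, and then the differentiability of $G$, gives
$$0=\sqrt{N_0}\,G(\hat\theta)+\xi_N+o_p(1)=J\sqrt{N_0}\,(\hat\theta-\theta_0)+\xi_N+o_p(1).$$
Multiplying by $J^{-1}$ finishes the proof. ∎

### A.3 Proof of Proposition 3

The following lemma moves stability from one sample size to another. Inequality (A.4) in its proof is a version for the modulus of a classical inequality for the real part of a characteristic function; see Heathcote and Pitman (1972).

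**Lemma A.1.** *Let $D_1,D_2,\dots$ be i.i.d. real random variables and $U_n=n^{-1/2}\sum_{l\le n}D_l$. If $a,b$ are positive integers with $a\le Mb$ and $M\ge1$, then*
$$|1-\mathbb Ee^{\mathrm iU_a}|\le8M\gamma,\qquad\text{where }\gamma=\mathbb E\min(2,|U_b|).$$

*Proof.* We may assume $\gamma<1/4$, as the left side is at most 2. Let $\varphi$ be the characteristic function of $D_1$. For $0\le u\le b^{-1/2}$, put $x(u)=b|1-\varphi(u)|$. Whenever $x=x(u)\le1/2$, the binomial expansion gives
$$\gamma\ge|\varphi(u)^b-1|\ge x-(e^x-1-x)\ge x/2 .$$
The continuous function $x(u)$ starts at zero and so cannot reach $1/2$. Hence $x(u)\le2\gamma$ on the whole interval.

For $|z|=1$ and an integer $q\ge1$,
$$|z^q-1-q(z-1)|=\Big|(z-1)\sum_{l=0}^{q-1}(z^l-1)\Big|\le\binom q2|z-1|^2=q(q-1)(1-\operatorname{Re}z).$$
Setting $z=e^{\mathrm iuD_1}$ and taking expectations yields
$$|1-\varphi(qu)|\le q^2|1-\varphi(u)|.\tag{A.4}$$
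Choose $q=\lceil\sqrt{b/a}\,\rceil$ and $u=1/(q\sqrt a)\le b^{-1/2}$. Then $aq^2\le(\sqrt a+\sqrt b)^2\le4Mb$, and
$$|1-\mathbb Ee^{\mathrm iU_a}|=|1-\varphi(qu)^a|\le aq^2|1-\varphi(u)|\le4M\,x(u)\le8M\gamma.\qquad\square$$

We turn to the proposition. By (A.1),
$$\xi_N=\frac{\nu_{S_0}(g_{\theta_0})}{\sqrt{N_0}}+\sum_{j,k}\lambda_jB_{jk}(g^{jk}_{\theta_0}),\qquad B_{jk}(h)=\frac{\sqrt{N_0}}N\nu_{S_{j,k}}(h)-\frac{p_j}{\sqrt{N_0}}\nu_{S_{0,k}}(h).\tag{A.5}$$

*Rare patterns.* For any pattern, the two sums in $B_{jk}$ are conditionally independent and centered, so
$$\mathbb E\big[\|B_{jk}(g^{jk}_{\theta_0})\|^2\,\big|\,\mathcal F_k\big]=\frac{p_j(p_0+p_j)}K\,V_{jk}\le p_jV_{jk}.\tag{A.6}$$
A rare pattern has $r_j=0$, because $p_j\le N_j/N_0$. By (3) and the conditional Chebyshev inequality, its contribution to $\xi_N$ is $o_p(1)$.

*Other patterns.* Here $N_0\le MN_j$ for some $M\ge1$ and all large $N$. Thus $N_j\to\infty$, and (2) applies to $D=g^{jk}_{\theta_0}-\bar g^j$. Fix $t\in\mathbb R^d$. Apply Lemma A.1, given $\mathcal F_k$, to the variables $t^\top(D(Z_i)-PD)/\sqrt K$ with $a=N_0/K$ and $b=N_j/K$. Taking expectations gives
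$$\Big|1-\mathbb E\exp\Big(\frac{\mathrm i\,t^\top\nu_{S_{0,k}}(D)}{\sqrt{N_0}}\Big)\Big|\le8M\,\mathbb E\min\Big(2,\frac{|t^\top\nu_{S_{j,k}}(D)|}{\sqrt{N_j}}\Big)\to0 .$$
By Lévy's continuity theorem, $\nu_{S_{0,k}}(D)=o_p(\sqrt{N_0})$. Together with (2) and $\sqrt{N_0N_j}\le N$, this shows that $B_{jk}(D)=o_p(1)$. We may therefore replace $g^{jk}_{\theta_0}$ by $\bar g^j$ in (A.5).

*The limit.* Summing over folds, with $j\ge1$ ranging over the patterns that are not rare, we obtain
$$\xi_N=\frac1{\sqrt{N_0}}\,\nu_{S_0}\Big(g_{\theta_0}-\sum_j\lambda_jp_j\bar g^j\Big)+\sum_j\lambda_j\sqrt{p_0p_j}\;\frac{\nu_{S_j}(\bar g^j)}{\sqrt{N_j}}+o_p(1).$$
The functions $g_{\theta_0}$ and $\bar g^j$ are fixed and square integrable, so replacing $p_0,p_j$ by $r_0,r_j$ costs $o_p(1)$. The sums are independent because the sets $S_j$ are disjoint. The i.i.d. central limit theorem, applied to each, gives $\xi_N\xrightarrow{d}\mathcal N(0,\Omega)$. ∎

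### A.4 Proofs of Theorem 1 and Corollary 1

Proposition 3 gives $\xi_N=O_p(1)$, so Proposition 2 applies. By Slutsky's lemma, $\sqrt{N_0}(\hat\theta-\theta_0)\xrightarrow{d}\mathcal N(0,J^{-1}\Omega J^{-\top})$, which is Theorem 1.

For Corollary 1, note that (A.5) and (A.6) use neither stability nor the limits $r_j$. If every $V_{jk}$ is $O_p(1)$, they give $\xi_N=O_p(1)$ by the conditional Chebyshev inequality, and Proposition 2 yields the rate. ∎
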